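\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\upw}{up}
\DeclareMathOperator{\downw}{down}

\begin{document}

\title{A Min-Cut Law for Privacy-Utility Trade-offs With a Leakage Budget for Every Input-Output Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study privacy mechanism design when every pair $(x,u)$ of a private symbol and a disclosed letter has its own budget, at most one, on the deviation of its lift from one. Pair-wise budgets were left as an open direction by Zamani, Sadeghi, and Skoglund. For a prescribed output distribution, the part of a budget that can be spent is given by a minimum cut. We determine to what extent these \emph{effective budgets} can be spent together.

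Let $N$ be the smaller of the two alphabet sizes, and let $B$ be the mean square of the effective budgets. When the useful data equals the private data, we construct in polynomial time a list of $O(\log N)$ mechanisms such that every pair spends a constant fraction of its effective budget in at least one of them. Hence the largest mutual information lies between $B/(C\log N)$ and $B$, where $C$ is a large absolute constant. The logarithm is necessary, even for uniform marginals. The bounds extend to hidden private data with an invertible leakage matrix and small budgets, with a further loss of a squared condition number.

The main step is a theorem on flows. In every undirected capacitated graph with $m$ edges, $O(\log m)$ feasible circulations suffice to load every edge to a constant fraction of its individual maximum, and this order is optimal.
\end{abstract}

\begin{IEEEkeywords}
point-wise measures, multi-level leakage, lift, local information privacy, minimum cuts, nowhere-zero flows.
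\end{IEEEkeywords}

\section{Introduction}
Consider an agent who holds useful data $Y$, correlated with private data $X$, and who releases a random variable (RV) $U$. A point-wise privacy constraint limits how far each released letter may move an adversary's belief about $X$. Zamani, Sadeghi, and Skoglund \cite{zss} gave each letter of $U$ its own budget. For an invertible leakage matrix, the value of their local approximation is proportional to $\epsilon_1\epsilon_2$, the product of the two largest budgets. The second budget appears because posteriors average to the prior: a letter can move the belief only as far as the other letters can offset. They closed by proposing the finer model $\mathcal L(x_i\to u_j)\le\epsilon_{i,j}$, with measures such as lift and local information privacy (LIP).

We study this finer model. Here the offsetting is global. Raising the probability of a pair $(x,u)$ forces changes in its row and its column, and these propagate until they close into cycles. Two questions follow. How much of a single budget can be spent? Can these amounts be spent at the same time? The first is a maximum-flow computation. The second is harder, because all pairs compete for the same routes, and treating them one at a time loses a factor equal to the number of pairs. We show that the true loss is logarithmic.

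\subsection{Related works}
Perfect privacy is studied in \cite{rg}, and point-wise $\chi^2$ and $\ell_1$ constraints with a common budget in \cite{chi,ell}. Lift-based constraints are treated in \cite{lift,alpha}. In \cite{sparse}, each letter may be correlated with only a few private symbols. Output-dependent budgets also occur in differential privacy \cite{ligett,hartmann}, as does input-dependent protection \cite{mk}. We know of no characterization of the utility under an arbitrary matrix of budgets.

For a fixed output distribution and a fixed quadratic utility, semidefinite rounding \cite{nrt} approximates the optimum within a factor logarithmic in the number of constraints. That method gives no formula for the optimum, and it does not bound how much the budgets obstruct one another.

The closest mathematical results concern flows with equal capacities. Jaeger \cite{jaeger} proved that three even subgraphs cover any bridgeless graph, and Seymour \cite{six} proved that such a graph has a nowhere-zero $6$-flow. Theorem~\ref{thm:cover} below is a counterpart of Jaeger's theorem for arbitrary capacities. In a planar graph, feasible circulations correspond to Lipschitz functions on the dual graph. There, a cover of logarithmic size follows from the embedding of $n$-point planar metrics into $\ell_\infty^{O(\log n)}$ by Krauthgamer, Lee, Mendel, and Naor \cite{klmn}. A general graph has no dual graph, and our proof takes a different route.

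We use Seymour's theorem on sums of circuits \cite{sums} and the extreme-point counting familiar from Beck and Fiala \cite{bf}. Our lower bound adapts the convexity argument for diamond graphs \cite{nr}.

\subsection{Contributions}
The results fall into two parts.

\subsubsection{Covering by circulations}
In any undirected capacitated graph with $m$ edges, $O(\log m)$ feasible circulations load every edge to a constant fraction of its individual maximum (Theorem~\ref{thm:cover}). In a bipartite graph, $m$ can be replaced by the size of the smaller side. The bound does not depend on the capacities, and its order is optimal (Proposition~\ref{prop:lower}).

\subsubsection{The privacy-utility trade-off}
For $Y=X$, a prescribed output distribution, and any budgets in $[0,1]$, an explicit min-cut expression determines the optimal utility within a factor $O(\log N)$, where $N=\min\{|\mathcal X|,|\mathcal U|\}$. For this expression the factor cannot be improved (Theorem~\ref{thm:main}). The mechanisms are computed without reference to the utility, so one short list works for a large class of utilities (Corollary~\ref{cor:univ}). For hidden $X$ with invertible $P_{X|Y}$ and small budgets, the factor is multiplied by a squared condition number. Our constants are large, and we have not tried to optimize them.

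\section{System Model and Problem Formulation}
All alphabets are finite, logarithms are natural, and $[P]$ is the diagonal matrix with diagonal $P$. The marginals $P_X$ and $P_Y$ have positive entries. The agent sees only $Y$, so $X-Y-U$ is a Markov chain. We assume that the leakage matrix $P_{X|Y}$ is invertible, which includes the case $Y=X$.

Fix an output distribution $P_U$ with positive entries, and let $N=\min\{|\mathcal X|,|\mathcal U|\}\ge2$. The lift of a pair is $l(x,u)=P_{X|U}(x|u)/P_X(x)$. Given budgets $\epsilon_{xu}\in[0,1]$, a mechanism $P_{U|Y}$ is \emph{admissible} if its output distribution is $P_U$ and
\begin{equation}\label{eq:con}
|l(x,u)-1|\le\epsilon_{xu},\qquad\forall x\in\mathcal X,\ u\in\mathcal U.
\end{equation}
The design problem is
\begin{equation}\label{eq:prob}
g(P_U)\triangleq\max\{I(U;Y):P_{U|Y}\text{ is admissible}\}.
\end{equation}
Zero budgets are allowed. Section~\ref{sec:disc} treats LIP and the case in which $P_U$ is free.

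\begin{example}[Motivating example]
Let $X$ be a diagnosis and $U$ a triage category. The category ``urgent'' may be allowed to indicate a fracture, but must say almost nothing about a stigmatized infection. One budget per category cannot express this. The frequencies of the categories are set by the capacity of the clinic, which fixes $P_U$.
\end{example}

As in \cite{chi,zss}, let $W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}]$. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\|WL\|_2$ over unit vectors $L\perp\sqrt{P_X}$. Let $\omega$ be the largest $\ell_1$-norm of a row of $\Lambda=[P_Y]^{-1}P_{X|Y}^{-1}[P_X]$. Throughout, we assume
\begin{equation}\label{eq:small}
\omega\max_{x,u}\epsilon_{xu}\le1.
\end{equation}

\begin{remark}
If $Y=X$, then $\omega=\sigma_-=\sigma_+=1$, and \eqref{eq:small} always holds. We also have $\sigma_-=\sigma_+$ when $X$ is binary, and when $P_{X|Y}=\rho I+(1-\rho)P_Y\mathbf 1^T$ with $0<\rho\le1$.
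\end{remark}

\section{Main Results}
We first restate \eqref{eq:prob} in terms of flows. Let $G$ be a finite loopless graph with capacities $c_e\ge0$ and an arbitrary reference orientation. A \emph{circulation} is a real vector $f$ on the edges with zero net flow at every vertex. It is \emph{feasible} if $|f_e|\le c_e$ for all $e$. Let $\partial S$ be the set of edges with exactly one endpoint in $S$. By the max-flow min-cut theorem,
\begin{equation}\label{eq:kappa}
\kappa_e\triangleq\max_{f\text{ feasible}}|f_e|
=\min\Big\{c_e,\ \min_{S:\,e\in\partial S}\ \sum_{e'\in\partial S\setminus\{e\}}c_{e'}\Big\}.
\end{equation}

\subsection{Effective budgets}
Take the complete bipartite graph on $\mathcal X\cup\mathcal U$, oriented from $\mathcal X$ to $\mathcal U$, with capacities $c_{xu}=\epsilon_{xu}P_X(x)P_U(u)$. The \emph{effective budgets} and their mean square are
\begin{equation}\label{eq:B}
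\bar\epsilon_{xu}\triangleq\frac{\kappa_{xu}}{P_X(x)P_U(u)},\qquad
B\triangleq\sum_{x,u}P_X(x)P_U(u)\,\bar\epsilon_{xu}^{\,2}.
\end{equation}
For a circulation $f$, put $\mathcal E(f)=\sum_{x,u}f_{xu}^2/(P_X(x)P_U(u))$.

\begin{proposition}\label{prop:flow}
The map $P_{U|Y}\mapsto f=P_{XU}-P_XP_U^T$ is a bijection from admissible mechanisms to feasible circulations, and
\begin{equation}\label{eq:energy}
\tfrac13\sigma_-^2\,\mathcal E(f)\le I(U;Y)\le\sigma_+^2\,\mathcal E(f).
\end{equation}
In particular, $\bar\epsilon_{xu}$ is the largest value of $|l(x,u)-1|$ over admissible mechanisms.
\end{proposition}
\begin{proof}
The rows and columns of $f$ sum to zero, and \eqref{eq:con} says that $|f_{xu}|\le c_{xu}$. Conversely, let $f$ be a feasible circulation, and put $z(x,u)=f_{xu}/(P_X(x)P_U(u))$ and $z'=\Lambda z$. By \eqref{eq:small}, all entries of $z'$ lie in $[-1,1]$. Hence $P_{YU}(y,u)=P_Y(y)P_U(u)(1+z'(y,u))$ is nonnegative. This matrix equals $P_YP_U^T+P_{X|Y}^{-1}f$. It has marginals $P_Y$ and $P_U$, and it is the only matrix with $P_{X|Y}P_{YU}=P_XP_U^T+f$.

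We have $I(U;Y)=\sum_{y,u}P_Y(y)P_U(u)\psi(z'(y,u))$, where $\psi(s)=(1+s)\log(1+s)-s$. On $[-1,1]$, $s^2/3\le\psi(s)\le s^2$. Finally, $\sum_yP_Y(y)z'(y,u)^2=\|WL_u\|_2^2$, where $L_u=[\sqrt{P_X}]z(\cdot,u)$ is orthogonal to $\sqrt{P_X}$. This gives \eqref{eq:energy}.
\end{proof}

\subsection{Covering a graph by few circulations}
In this subsection $G$ is arbitrary. Fix the constants
\[
\theta=10^{-4},\qquad\eta=10^{-6},\qquad\Gamma=2^{28},\qquad\alpha=10^{-12}.
\]
A feasible circulation \emph{serves} an edge $e$ if $|f_e|\ge\alpha\kappa_e$. Edges with $\kappa_e=0$ are always served and carry no flow, so we delete them.

The proof works in rounds. In each round, the unserved edges are arranged into chains along which the flow can hardly vary. Two circulations then reduce the number of chains by a constant factor. The first uses cycles that run along a single path. The second uses cycles that visit several paths, and it is found by counting degrees of freedom.

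Seymour's theorem \cite{sums} states that a nonnegative vector $y$ on the edges of a graph is a nonnegative combination of indicator vectors of simple cycles if and only if
\begin{equation}\label{eq:bal}
y_e\le\sum_{e'\in\partial S\setminus\{e\}}y_{e'}\qquad\text{for all $S$ and all $e\in\partial S$}.
\end{equation}
The vector $\kappa$ satisfies \eqref{eq:bal}, because a circulation attaining $\kappa_e$ has zero net flow across $\partial S$. We fix a decomposition $\kappa=\sum_Q\lambda_Q\mathbf 1_Q$ into simple cycles $Q$ with weights $\lambda_Q>0$.

The \emph{level} of $e$ is the power of two $d$ with $d\le\kappa_e<2d$. We split the edges into $28$ \emph{families} according to $\log_2d$ modulo $28$. Within a family, distinct levels differ by a factor of at least $\Gamma$. Through Proposition~\ref{prop:round}, $D$ is a nonempty subset of one family.

\subsubsection{The reduced network and tight chains}
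Give each edge of $D$ two formal \emph{ends}, one at each endpoint. Ends of different edges are distinct. Cut every cycle $Q$ that meets $D$ at its edges in $D$. This leaves \emph{arcs}, possibly of length zero. Each arc has weight $\lambda_Q$ and joins two distinct ends. Let $h(v,v')$ be the total weight of the arcs joining $v$ and $v'$. Then
\begin{equation}\label{eq:deg}
\sum_{v'\ne v}h(v,v')=\kappa_e\qquad\text{for each end $v$ of $e\in D$}.
\end{equation}
The network $G_D$ has the ends as its vertices. It contains each $e\in D$ with capacity $\kappa_e$, and a \emph{connection} $vv'$ whose capacity, or weight, is $h(v,v')$.

Every feasible circulation of $G_D$ gives a feasible circulation of $G$ with the same values on $D$. Indeed, divide the flow of each connection among its arcs in proportion to their weights. An edge $e\notin D$ then carries at most $\sum_{Q\ni e}\lambda_Q=\kappa_e$. We may therefore work in $G_D$.

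For a set $S$ of ends, let $h_D(S)$ be the total weight of the connections with exactly one end in $S$. A \emph{chain} is a sequence $(e_1,\ldots,e_r)$ of distinct edges of $D$ of one level $d$, each given a direction from a tail $e_i^-$ to a head $e_i^+$. For $i<j$, put
\[
S_{ij}=\{e_i^+,e_{i+1}^-,e_{i+1}^+,\ldots,e_{j-1}^+,e_j^-\}.
\]
The chain is \emph{tight} if $h_D(S_{ij})\le\eta d$ for all $i<j$. Let $\Psi(D)$ be the least number of tight chains that partition $D$, with $\Psi(\emptyset)=0$. A single edge is a tight chain, so $1\le\Psi(D)\le|D|$.

\begin{lemma}\label{lem:mono}
Let $D'\subseteq D$, and consider a chain in $D$ with $e_i,e_j\in D'$ and $i<j$. Let $S'_{ij}$ consist of the ends in $S_{ij}$ that belong to edges of $D'$. Then $h_{D'}(S'_{ij})\le h_D(S_{ij})$. Consequently, if $q$ chains of a minimum tight partition of $D$ are disjoint from $D'$, then $\Psi(D')\le\Psi(D)-q$.
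\end{lemma}
\begin{proof}
An arc for $D'$ is a concatenation of arcs for $D$ and edges of $D\setminus D'$, so it defines a walk in $G_D$. If exactly one of its ends is in $S'_{ij}$, the walk leaves $S_{ij}$. The only edges of $D$ that leave $S_{ij}$ are $e_i$ and $e_j$, and the walk uses neither. It therefore contains an arc for $D$, of the same weight, that leaves $S_{ij}$. Different arcs for $D'$ contain different arcs for $D$, which proves the inequality. Hence the restriction of a tight chain to $D'$ is tight or empty.
\end{proof}

\subsubsection{Tubes and groups}
Fix a partition of $D$ into $\Psi(D)$ tight chains. By \eqref{eq:deg} and tightness, consecutive edges of such a chain satisfy $h(e_i^+,e_{i+1}^-)\ge(1-\eta)d\ge\theta d$. Call $e_1^-$ and $e_r^+$ the \emph{extremities} of a chain. As long as two different chains of the same level $d$ have extremities $v,v'$ with $h(v,v')\ge\theta d$, concatenate them there, reversing directions if needed. We call the resulting chains \emph{tubes}. They need not be tight.

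A tube $(e_1,\ldots,e_r)$ of level $d$ has \emph{sites}
\[
s_0=\{e_1^-\},\qquad s_i=\{e_i^+,e_{i+1}^-\}\quad(0<i<r),\qquad s_r=\{e_r^+\}.
\]
There are three kinds of connections.
\begin{itemize}
\item A \emph{link} joins the two ends of one site. Its weight is at least $\theta d$. The edges and links of a tube form a path in $G_D$.
\item A \emph{chord} joins two sites $s_i,s_j$ of one tube, with $i<j$. It \emph{spans} $e_{i+1},\ldots,e_j$. Let $\spn(e)$ be the total weight of the chords that span $e$.
\item An \emph{external} connection joins two different tubes. Let $\ext(s)$ be the total external weight at a site $s$. By \eqref{eq:deg}, $\ext(s)\le4d$.
\end{itemize}
Since $S_{ij}=s_i\cup\cdots\cup s_{j-1}$, we have
\begin{equation}\label{eq:leak}
h_D(S_{ij})\le\spn(e_i)+\spn(e_j)+\sum_{i\le k<j}\ext(s_k).
\end{equation}

A tube is \emph{open} if $\ext(s_0)\ge d/2$ and $\ext(s_r)\ge d/2$, and \emph{closed} otherwise. Let $t$ be the number of closed tubes.

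Scan the sites of each tube in order, and complete a \emph{group} as soon as the external weight gathered since the previous group reaches $\theta d$. Add any leftover sites to the last group. If the tube never reaches $\theta d$, it forms a single group. Every group $Z$ has total external weight $\ext(Z)\le4d+2\theta d\le5d$. If its tube has at least two groups, then also $\ext(Z)\ge\theta d$. Let $n$ be the total number of groups.

\begin{lemma}\label{lem:chord}
Let $D_0$ be the set of edges $e\in D$ with $\spn(e)\ge\eta d/4$, where $d$ is the level of $e$. One feasible circulation serves all of $D_0$, and
\begin{equation}\label{eq:chord}
\Psi(D\setminus D_0)\le\Psi(D)-t,\qquad\Psi(D\setminus D_0)\le11n/\eta.
\end{equation}
\end{lemma}
\begin{proof}
Consider one tube. Choose weights $0\le\mu\le h$ on its chords, of minimum total, such that each of its edges in $D_0$ is spanned by $\mu$-weight at least $\eta d/4$. Call such an edge critical if equality holds. By minimality, every chord with $\mu>0$ spans a critical edge. If this chord spans an edge $e$, it also spans the nearest critical edge at or before $e$, or the nearest one at or after $e$. Thus every edge is spanned by $\mu$-weight at most $\eta d/2$.

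Each chord closes a cycle with the path of the tube. Send flow $\mu$ around this cycle, in the forward direction along the tube. Every edge carries at most $\eta d/2$. Every link carries at most $\eta d\le\theta d$, because a cycle through a link uses one of the two adjacent edges. Doing this in all tubes gives a feasible circulation with $|f_e|\ge\eta d/4\ge\alpha\kappa_e$ on $D_0$.

Next consider a closed tube, say with $\ext(s_0)<d/2$. By \eqref{eq:deg}, the chords at $s_0$ have total weight more than $d/2$. Let $e_j$ belong to the first tight chain of the tube. A chord at $s_0$ that does not span $e_j$ has its other end in $S_{1j}$, so such chords have total weight at most $\eta d$. Hence $\spn(e_j)\ge d/2-\eta d$, and this whole chain lies in $D_0$. Lemma~\ref{lem:mono} gives the first inequality in \eqref{eq:chord}.

For the second, scan the sites $s_1,\ldots,s_{r-1}$ of each tube. Cut the tube at a site whenever the external weight gathered since the last cut, including this site, exceeds $\eta d/2$. A tube with $n'$ groups has external weight at most $5dn'$, so it is cut into at most $10n'/\eta+1\le11n'/\eta$ pieces. The sites inside a piece have total external weight at most $\eta d/2$. By \eqref{eq:leak}, $h_D(S_{ij})\le\eta d$ for any two edges $e_i,e_j\notin D_0$ of one piece. By Lemma~\ref{lem:mono}, the restriction of each piece to $D\setminus D_0$ is tight or empty.
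\end{proof}

\begin{lemma}\label{lem:ext}
If $t\le n/400$, then one feasible circulation serves all edges of at least $n/200$ chains of the fixed tight partition.
\end{lemma}
\begin{proof}
\emph{Step 1: Blocks.} Call a tube \emph{long} if it has at least three groups, and \emph{short} if it is open and has exactly two. Let $n_l$ and $n_s$ be the numbers of groups in long and short tubes. An open tube has at least two groups, so all remaining tubes are closed, and $n_l+n_s\ge n-2t$.

Divide each long tube into \emph{blocks} of three to five consecutive groups. Every other tube is one block. The number $k$ of blocks satisfies
\begin{equation}\label{eq:k}
k\le n_s/2+n_l/3+n/400.
\end{equation}

\emph{Step 2: Lower levels are negligible for most groups.} Let $d_Z$ be the level of a group $Z$. Let $\upw(Z)$ and $\downw(Z)$ be its external weight to groups of higher and lower level, respectively. Counting each connection between different levels from both sides gives
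\[
\sum_Z\frac{\downw(Z)}{d_Z}\le\frac1\Gamma\sum_Z\frac{\upw(Z)}{d_Z}\le\frac{5n}\Gamma.
\]
Thus at most $40n/(\theta\Gamma)\le n/400$ groups have $\downw(Z)>\theta d_Z/8$. Call $Z$ \emph{eligible} if it lies in a long or short tube and $\downw(Z)\le\theta d_Z/8$.

\emph{Step 3: More variables than constraints.} We find a set $A$ of eligible groups with $|A|\ge k+n/100$ such that every $Z\in A$ satisfies
\begin{equation}\label{eq:anchor}
\upw(Z)+\big(\text{external weight from $Z$ to groups of level $d_Z$ outside $A$}\big)\ge\theta d_Z/4.
\end{equation}

Suppose first that $n_l\ge n/10$. Split the groups into two sides so as to maximize the external weight between groups of equal level on opposite sides. Each group then has at least half of its equal-level external weight on the opposite side. Let $A$ consist of the eligible groups on the side that has more of them. For $Z\in A$, the left side of \eqref{eq:anchor} is at least $(\ext(Z)-\downw(Z))/2\ge7\theta d_Z/16$. By \eqref{eq:k},
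\[
|A|-k\ge\frac{n_s+n_l-n/400}{2}-k\ge\frac{n_l}6-\frac{3n}{800}\ge\frac n{100}.
\]

Suppose next that $n_l<n/10$, so that $n_s\ge0.895n$. The groups of a short tube are $s_0$ and $s_1\cup\cdots\cup s_r$. Each contains one extremity, and $\sum_{0<i<r}\ext(s_i)<\theta d$, since otherwise a third group would have been formed. Consider two groups in different short tubes of the same level $d$. Their extremities are joined by weight less than $\theta d$, because the tubes were not concatenated. Hence the total weight between the two groups is at most $3\theta d$.

Mark each group of a short tube with probability $1/4$, pairwise independently, and mark all other groups. For an eligible group $Z$ of level $d$ in a short tube, let $M_Z$ be $\upw(Z)$ plus the external weight from $Z$ to marked groups of level $d$. Since $\ext(Z)\ge d/2$,
\[
\mathbb E M_Z\ge\tfrac14(d/2-\theta d/8)\ge0.12d,\qquad
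\operatorname{Var}M_Z\le\tfrac3{16}(3\theta d)(5d)\le3\theta d^2.
\]
By Chebyshev's inequality, $M_Z<0.02d$ with probability at most $0.03$. Let $A$ consist of the unmarked eligible groups with $M_Z\ge0.02d_Z$. Then \eqref{eq:anchor} holds, and $\mathbb E|A|\ge0.72(n_s-n/400)$. For some marking, therefore,
\[
|A|-k\ge0.22n_s-n/30-n/200\ge n/100.
\]

\emph{Step 4: An extreme point.} Assign a number $\phi_Z\in[-1,1]$ to each group, with $\phi_Z=0$ outside $A$. On an external connection of weight $h$ between groups $Z$ and $Z'$, send the flow
\[
\frac h2\Big(\phi_Z\mathbf 1\{d_Z\le d_{Z'}\}-\phi_{Z'}\mathbf 1\{d_{Z'}\le d_Z\}\Big)
\]
from $Z$ to $Z'$. This rule is antisymmetric and respects the capacity $h$. Let $b_Z(\phi)$ be the net flow out of $Z$ on external connections. It is linear in $\phi$. Impose the $k$ equations
\begin{equation}\label{eq:block}
\sum_{Z\text{ in the block}}b_Z(\phi)=0\qquad\text{for each block}.
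\end{equation}
The solutions in $[-1,1]^A$ form a polytope containing $0$. At a vertex of this polytope, at least $|A|-k\ge n/100$ coordinates equal $\pm1$. Fix such a vertex.

Suppose that $\phi_Z=1$. Every external connection from $Z$ to a group of equal or higher level carries nonnegative flow out of $Z$. Those counted in \eqref{eq:anchor} carry exactly half their weight. The connections to lower levels bring in at most $\downw(Z)/2$. The case $\phi_Z=-1$ is symmetric, so
\begin{equation}\label{eq:out}
|\phi_Z|=1\quad\Longrightarrow\quad|b_Z(\phi)|\ge\tfrac12(\theta d_Z/4-\theta d_Z/8)=\theta d_Z/16.
\end{equation}

\emph{Step 5: Completing the circulation.} Put zero flow on the chords. By \eqref{eq:block}, there is a unique flow on the path of each tube that restores conservation at all its ends. Call the resulting circulation $f$. Complete blocks contribute zero to partial sums along the path. Hence every edge and link of a tube of level $d$ carries at most the external weight of one block, which is at most $25d$. Thus $(\theta/25)f$ is feasible.

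A group is bounded by at most two edges of its tube. By \eqref{eq:out}, each group with $|\phi_Z|=1$ is bounded by an edge with $|f_e|\ge\theta d_Z/32$. An edge bounds at most two groups, so there are at least $n/200$ such edges. They lie in different tight chains. Indeed, two such edges in one chain would enclose a whole group, whose external weight is at least $\theta d>\eta d$.

Within a tight chain, conservation on $S_{ij}$ gives $|f_{e_i}-f_{e_j}|\le h_D(S_{ij})\le\eta d$, with flows measured along the chain. Here we use that no link leaves $S_{ij}$. On every edge of the $n/200$ chains just found, the circulation $(\theta/25)f$ therefore has magnitude at least
\[
\frac\theta{25}\Big(\frac\theta{32}-\eta\Big)d\ge2\alpha d\ge\alpha\kappa_e.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:round}
There are at most two feasible circulations such that the set $D'$ of edges of $D$ served by neither satisfies $\Psi(D')\le\Psi(D)/(1+\eta/4400)$.
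\end{proposition}
\begin{proof}
Use Lemma~\ref{lem:chord}, and also Lemma~\ref{lem:ext} if $t\le n/400$. Since $D'\subseteq D\setminus D_0$, Lemma~\ref{lem:mono} and \eqref{eq:chord} give $\Psi(D')\le11n/\eta$ and $\Psi(D')\le\Psi(D)-t$. If $t\le n/400$, Lemmas~\ref{lem:mono} and~\ref{lem:ext} give $\Psi(D')\le\Psi(D)-n/200$. In either case,
\[
\Psi(D)-\Psi(D')\ge n/400\ge\eta\Psi(D')/4400.\qedhere
\]
\end{proof}

The next lemma removes the dependence on the larger alphabet.

\begin{lemma}\label{lem:bip}
If $G$ is bipartite and one side has $N$ vertices, then two feasible circulations serve all but at most $3N$ edges.
\end{lemma}
\begin{proof}
Take a vertex $f$ of the polytope of circulations with $|f_e|\le\kappa_e$ for all $e$. The edges with $|f_e|<\kappa_e$ form a forest $F$, since $f$ could be perturbed in both directions along any cycle of such edges. So $f$ serves every edge outside $F$.

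Let $V_1$ be the side of size $N$ and $V_2$ the other side. Suppose that $q$ vertices of $V_2$ have degree at least two in $F$. They meet at least $2q$ and at most $N+q-1$ edges of $F$. Hence $q<N$, and they meet fewer than $2N$ edges of $F$.

Every other edge of $F$ is the only edge $e_v$ of $F$ at some $v\in V_2$. Take a feasible circulation attaining $\kappa_{e_v}$, and let $f^v$ be its restriction to the edges at $v$. For $\phi_v\in[-1,1]$, the vector $\sum_v\phi_vf^v$ respects the capacities and is conserved on $V_2$. Conservation on $V_1$ amounts to $N$ homogeneous linear equations in $\phi$. At a vertex of the resulting polytope, all but at most $N$ coordinates satisfy $|\phi_v|=1$, and the corresponding edges $e_v$ are served.
\end{proof}

\begin{theorem}\label{thm:cover}
There is an absolute constant $C_0$ with the following property. For every finite loopless graph with $m\ge2$ edges and arbitrary nonnegative capacities, there are feasible circulations $f^1,\ldots,f^R$ with $R\le C_0\log m$ such that
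\[
\max_{r\le R}|f^r_e|\ge\alpha\kappa_e\qquad\text{for every edge }e.
\]
If the graph is bipartite and one side has $N\ge2$ vertices, one can take $R\le C_0\log N$.
\end{theorem}
\begin{proof}
Let $D$ be a nonempty subset of one family. Apply Proposition~\ref{prop:round} repeatedly to its unserved edges. The integer $\Psi$ starts at no more than $|D|$ and shrinks by a constant factor in each round, so it reaches zero after $O(\log(|D|+1))$ rounds. Treating the $28$ families in turn, we serve any set of $m'$ edges with $O(\log(m'+1))$ circulations. Apply this to all edges, or, in the bipartite case, to the at most $3N$ edges left by Lemma~\ref{lem:bip}.
\end{proof}

\subsection{The logarithm is necessary}
Fix $J\ge1$ and start from a single edge, which we call a \emph{wire}. At each step $j=1,\ldots,J$, replace every wire $vw$ by four wires $va,aw,vb,bw$, where $a$ and $b$ are new vertices, and add a \emph{rung} $ab$ of capacity $2^{J-j}$. The $4^J$ final wires have capacity $1$. Call the resulting graph $G_J$. Step $j$ creates $4^{j-1}$ rungs, and $G_J$ has $(2\cdot4^J+4)/3\le4^J$ vertices.

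\begin{proposition}\label{prop:lower}
In $G_J$ we have $\kappa_e=c_e$ for every edge, and every feasible circulation satisfies
\begin{equation}\label{eq:lower}
\sum_ef_e^2\le\frac8{J+4}\sum_e\kappa_e^2.
\end{equation}
Hence at least $\beta^2(J+4)/8$ feasible circulations are needed to load every edge to a fraction $\beta$ of $\kappa_e$.
\end{proposition}
\begin{proof}
A wire created at step $j$ becomes a subnetwork whose maximum flow between its two terminals is $2^{J-j}$. So a rung $ab$ of step $j$ can be saturated, with the flow returning through the subnetworks $vb$ and $va$. Each final wire lies in a triangle with unit capacities. Thus $\kappa=c$, and
\[
\sum_e\kappa_e^2=4^J+\sum_{j=1}^J4^{j-1}4^{J-j}=4^{J-1}(J+4).
\]

Let $f$ be feasible. For each wire of step $j$, divide the flow through its subnetwork by $2^{J-j}$. This gives a number in $[-1,1]$. Let $m_j\in[0,1]$ be the mean square of these $4^j$ numbers, for $0\le j\le J$.

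Consider a wire $vw$ of step $j-1$ whose number is $y$. By conservation, the numbers of $va$ and $vb$ are $y+p$ and $y-p$, and those of $aw$ and $bw$ are $y+q$ and $y-q$, for some $p,q$. The rung $ab$ carries $2^{J-j}(p-q)$. The mean square of the four numbers is
\[
y^2+\tfrac12(p^2+q^2)\ge y^2+\tfrac14(p-q)^2.
\]
Hence the rungs of step $j$ contribute at most $4^J(m_j-m_{j-1})$ to $\sum_ef_e^2$. This sum telescopes, so all rungs together contribute at most $4^J$. The final wires contribute at most $4^J$ as well, which proves \eqref{eq:lower}. The last claim follows by summing \eqref{eq:lower} over the circulations.
\end{proof}

\subsection{The privacy-utility trade-off}
\begin{theorem}\label{thm:main}
Let $P_{X|Y}$ be invertible, let $P_U$ be prescribed, and let the budgets $\epsilon_{xu}\in[0,1]$ satisfy \eqref{eq:small}. Put $C=3C_0/\alpha^2$.
\begin{enumerate}
\item There is a list of at most $C_0\log N$ admissible mechanisms such that every pair $(x,u)$ has $|l(x,u)-1|\ge\alpha\bar\epsilon_{xu}$ in at least one of them.
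\item With $B$ as in \eqref{eq:B},
\begin{equation}\label{eq:main}
\frac{\sigma_-^2B}{C\log N}\le g(P_U)\le\sigma_+^2B,
\end{equation}
and some mechanism in the list meets the lower bound. For $Y=X$, this reads $B/(C\log N)\le g(P_U)\le B$, for all budgets in $[0,1]$.
\item For arbitrarily large $N$, there are instances with $Y=X$ and uniform $P_X$ and $P_U$ for which $0<g(P_U)\le12B/\log N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:cover} and Proposition~\ref{prop:flow}. Every feasible circulation has $\mathcal E(f)\le B$, while the list satisfies $\sum_r\mathcal E(f^r)\ge\alpha^2B$. Part 2 now follows from \eqref{eq:energy}.

For part 3, let $\mathcal U$ be the vertex set and $\mathcal X$ the edge set of $G_J$. Put $\epsilon_{xu}=2^{-J}c_x$ if $u$ is an endpoint of $x$, and $\epsilon_{xu}=0$ otherwise. The pairs with positive budget form the graph $G_J$ with each edge subdivided once, and all capacities are scaled by a common factor. Since the marginals are uniform, Proposition~\ref{prop:lower} gives $\mathcal E(f)\le8B/(J+4)$ for every feasible $f$. Finally, $\log N\le J\log4$ and $8\log4<12$. Since $B>0$, part 2 shows that $g(P_U)>0$.
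\end{proof}

\begin{corollary}\label{cor:univ}
Under the assumptions of Theorem~\ref{thm:main}, consider a utility $\sum_{x,u}\varphi_{xu}(|l(x,u)-1|)$. Suppose that each $\varphi_{xu}$ is nonnegative and nondecreasing, and that $\varphi_{xu}(\alpha s)\ge\gamma\varphi_{xu}(s)$ on $[0,1]$. Then the list in Theorem~\ref{thm:main} contains a mechanism that achieves at least a fraction $\gamma/(C_0\log N)$ of the optimal utility.
\end{corollary}
\begin{proof}
The optimum is at most $\sum_{x,u}\varphi_{xu}(\bar\epsilon_{xu})$. The utilities of the listed mechanisms add up to at least $\gamma$ times this quantity.
\end{proof}

For example, the same list works for the $\chi^2$-information and the total variation information between $X$ and $U$, with any nonnegative weights on the pairs.

\section{Discussions}\label{sec:disc}
We next consider hybrid budgets, other forms of the constraint, and the cost of computing the mechanisms.

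\subsection{Hybrid case}
Let the marginals be uniform, and let every budget be either $0$ or $\epsilon$. Consider the graph of pairs with positive budget. Then $\bar\epsilon_{xu}=\epsilon$ if the pair lies on a cycle of this graph, and $\bar\epsilon_{xu}=0$ otherwise. Seymour \cite{six} showed that every bridgeless graph has an integer circulation with $1\le|f_e|\le5$. Hence a single mechanism achieves $|l(x,u)-1|\ge\bar\epsilon_{xu}/5$ for all pairs.

The assertion that $1/5$ can always be replaced by $1/4$ is equivalent to Tutte's $5$-flow conjecture \cite{tutte}. Indeed, subdivision makes any graph bipartite, and a real circulation with $1\le|f_e|\le4$ can be rounded to an integer one. Proposition~\ref{prop:lower} shows that no constant fraction is possible once the budgets have many levels.

\subsection{Local information privacy}
Pair-wise LIP requires $|\log l(x,u)|\le\delta_{xu}$. Put $\epsilon_{xu}=1-e^{-\delta_{xu}}$ and $\delta=\max_{x,u}\delta_{xu}$, and assume \eqref{eq:small}. Constraint \eqref{eq:con} implies LIP, and LIP implies $|l(x,u)-1|\le e^\delta\epsilon_{xu}$. The upper bound in \eqref{eq:energy} holds for every mechanism, because $\psi(s)\le s^2$ for all $s\ge-1$. Thus \eqref{eq:main} holds for LIP, with the upper bound multiplied by $e^{2\delta}$.

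\subsection{A free output distribution}
If the agent may choose $P_U$, we discard letters of probability zero and take the supremum in \eqref{eq:main}. The optimal utility then satisfies the same two bounds, with $\sup_{P_U}B$ in place of $B$. We do not claim that the logarithm is necessary for this version, or that the supremum can be computed efficiently.

The formula recovers the product law of \cite{zss}. Let $\epsilon_{xu_i}=\epsilon_i$ with $\epsilon_1\ge\epsilon_2\ge\cdots$ and $\epsilon_2>0$. Fix $x$, and write $p_i=P_U(u_i)$, $y_i=\bar\epsilon_{xu_i}$, and $\Delta=\epsilon_1-\epsilon_2$. Condition \eqref{eq:bal} at the vertex $x$ gives $p_1y_1\le\sum_{i\ge2}p_iy_i$. Therefore
\[
\sum_ip_iy_i^2\le p_1y_1(y_1-\Delta)+\sum_{i\ge2}p_iy_i(y_i+\Delta)\le\epsilon_1\epsilon_2,
\]
and so $B\le\epsilon_1\epsilon_2$. If $\max_xP_X(x)\le1/2$, the binary distribution $(\epsilon_2,\epsilon_1)/(\epsilon_1+\epsilon_2)$ of \cite{zss} makes the budgets of both letters fully effective, and equality holds.

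\subsection{Computation}
For rational data, the list can be computed in deterministic polynomial time. The numbers $\kappa_e$ come from minimum cuts. Minimum cuts also solve the separation problem for \eqref{eq:bal}, so the algorithmic form of Carath\'eodory's theorem \cite{gls} yields a decomposition of $\kappa$ into polynomially many cycles. Every round uses this same decomposition.

A minimum tight partition is not needed. The proofs apply to any tight partition, with $\Psi$ replaced by its size, and they exhibit the smaller partition for the next round.

The maximum cut in Lemma~\ref{lem:ext} can be replaced by local search. Move an eligible group $Z$ to the other side whenever $\upw(Z)$ plus its equal-level weight across the cut is below $\theta d_Z/4$. Each move raises the cut at level $d_Z$ by at least $3\theta d_Z/8$, and the total weight at that level is at most $5nd_Z$. The pairwise independent markings can be enumerated. All other steps are linear programs.

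\section{Numerical Example}
Let $Y=X$, let $X$ and $U$ be uniform on three symbols, and take
\[
(\epsilon_{xu})=\begin{bmatrix}0.3&0.1&0\\0&0.2&0.1\\0.1&0&0.3\end{bmatrix},
\]
with rows indexed by $x$. The six pairs with positive budget form one cycle, so each has effective budget $0.1$. The nominal budgets have mean square $0.0278$, whereas $B=0.00667$. The feasible circulations form a segment, and by convexity the maximum is attained at an endpoint. An optimal joint distribution is
\[
P_{XU}=\frac19\begin{bmatrix}1.1&0.9&1\\1&1.1&0.9\\0.9&1&1.1\end{bmatrix},
\]
which gives $I(U;Y)=\frac13(1.1\log1.1+0.9\log0.9)\approx0.00334$ nats. This is close to $B/2$, as the expansion $\psi(s)\approx s^2/2$ suggests.

If any letter is left unused, the remaining pairs with positive budget form a path, and the utility is zero. The same holds for a cycle through any number of letters. So with pair-wise budgets every letter may be needed, in contrast to the binary solution of \cite{zss}.

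\section{Conclusion}
Under pair-wise lift constraints with a prescribed output distribution, the usable part of each budget is a minimum cut. For $Y=X$, these effective budgets can be spent together with a loss of $O(\log N)$ in mutual information, and this loss does occur. The result rests on a covering theorem for circulations that holds in every undirected graph. Three questions remain open. The first is to reduce the constants, which are far too large for our construction to be practical. The second is to find a characterization for hidden private data that avoids the factor $(\sigma_+/\sigma_-)^2$ and covers singular leakage matrices. The third is whether the logarithmic loss persists when the agent chooses the output distribution.

\end{document}
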